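# Erasures Are the Worst Case: A Tight Uniqueness Condition for Weighted Sparse Decomposition in Binary and Totally Unimodular Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted sparse decomposition seeks the solution of an underdetermined linear system with the smallest weighted ℓ₀ norm. If the atoms are active independently with probabilities $p_i$, the natural weights are the log-odds, which can have either sign. Existing uniqueness conditions rely on the spark of the dictionary. We replace the spark by the expected nullity of a random subdictionary that contains atom $i$ with probability $2\sqrt{p_i(1-p_i)}$. For every dictionary over the binary field, we prove that this number bounds the conditional entropy of the signal, and hence the probability that the decomposition fails. Equivalently, for every binary linear code, the erasure channel has the largest conditional entropy among the memoryless symmetric channels with a given Bhattacharyya parameter. The resulting threshold is the best possible. The same failure bound holds for real totally unimodular dictionaries and worst-case amplitudes, once negative weights are replaced by zero. For arbitrary dictionaries we prove a weaker version, in which small weights are also set to zero and the sampling probabilities grow by a factor of at most $e$.**

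***Index Terms*—Weighted sparse decomposition, weighted ℓ₀ norm minimization, negative weights, uniqueness, linear codes, Bhattacharyya parameter**

## I. Introduction

Let $\mathbf A$ be an $n\times m$ dictionary over a field, and suppose that a sparse vector $\mathbf s$ is observed through $\mathbf b=\mathbf{As}$. Weighted sparse decomposition [1], [2] estimates $\mathbf s$ by solving

$$P_{0,\mathbf w}:\quad \min_{\mathbf x}\ \|\mathbf x\|_{0,\mathbf w}\triangleq\sum_{i:\,x_i\neq0}w_i\quad \text{s.t.}\quad \mathbf{Ax}=\mathbf b. \tag{1}$$

The weights express prior knowledge. When the entries of $\mathbf s$ are nonzero independently with probabilities $p_i$, maximum a posteriori estimation suggests

$$w_i=\ln\frac{1-p_i}{p_i}, \tag{2}$$

which is negative if $p_i>1/2$.

Uniqueness conditions for (1) were obtained in [2] for positive weights, and by Delfi et al. [1] for weights of both signs. Like the unweighted condition of [3], they depend on $\mathrm{Spark}(\mathbf A)$, the size of the smallest dependent set of atoms. One small dependent set therefore limits the guarantee, however unlikely the signal is to meet it. Average-case uniqueness results such as [4] go beyond the spark by drawing the amplitudes from a continuous distribution. This excludes the exact cancellations that occur with discrete or adversarial amplitudes.

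We ask for the probabilistic counterpart of the spark condition. *If a random fraction $\lambda$ of the atoms is linearly independent with high probability, how large may the activity probability $p$ be?* The answer is stated in terms of the Bhattacharyya parameter $z=2\sqrt{p(1-p)}$.

Over the binary field $\mathbb F_2$, problem (1) is maximum likelihood decoding of the code with parity-check matrix $\mathbf A$. The question is then how many random errors a linear code must correct if it corrects a fraction $\lambda$ of random erasures. Khandekar and McEliece [5] showed that $z<\lambda$ suffices for iterative decoding of low-density parity-check ensembles, and suggested that the phenomenon is more general. The erasure channel is also extremal in the recursion for polar codes [6].

For arbitrary linear codes, the best condition that we know of is $z<2^\lambda-1$. It is due to Hązła, Samorodnitsky and Sberlo [7], building on [8]. See [9] for recent developments involving larger alphabets and the minimum distance. That condition comes from a union bound, and for codes achieving the erasure capacity it stops at the cutoff rate.

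In this paper we prove that $z<\lambda$, that is,

$$p<\frac{1-\sqrt{1-\lambda^2}}{2}, \tag{3}$$

suffices for every binary dictionary, and that no larger function of $\lambda$ does. This follows from an entropy inequality that holds at every finite size and for unequal $p_i$. Condition (3) is also sufficient, and tight, for real totally unimodular dictionaries with worst-case amplitudes. For arbitrary dictionaries we prove only that $ez<\lambda$ suffices.

Section II states the results and discusses computation. Section III applies them to estimation on graphs, and Section IV concludes. The proofs are in the appendix.

## II. Uniqueness and Algorithm

### A. Theory

For a set $T$ of atoms, let $\mathrm{null}(T)=|T|-\mathrm{rank}(\mathbf A_T)$. This is the dimension of the space of null vectors supported in $T$. For $\boldsymbol\lambda\in[0,1]^m$, let $T_{\boldsymbol\lambda}$ contain each $i$ independently with probability $\lambda_i$, and define

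$$N_{\mathbf A}(\boldsymbol\lambda)\triangleq \mathbb E\,\mathrm{null}(T_{\boldsymbol\lambda}). \tag{4}$$

This function is affine and nondecreasing in each $\lambda_i$. We use the following model.

- H1: The support $S$ of $\mathbf s$ contains each $i$ independently with probability $p_i\in(0,1)$.

Throughout, $\mathbf w$ is given by (2), and

$$z_i\triangleq2\sqrt{p_i(1-p_i)}=\frac1{\cosh(w_i/2)}. \tag{5}$$

We write $H$ for entropy in bits. Our main result follows.

**Theorem 1:** Let $\mathbf A$ be any matrix over $\mathbb F_2$, and let $\mathbf s\in\mathbb F_2^m$ satisfy H1. Then

$$\Pr\{\mathbf s\text{ is not the unique solution of }P_{0,\mathbf w}\}\ \le\ H(\mathbf s\mid\mathbf{As})\ \le\ N_{\mathbf A}(\mathbf z). \tag{6}$$

There is no assumption on the spark or on the signs of the weights.

For a binary-input memoryless symmetric (BMS) channel $W$, put $Z(W)=\sum_y\sqrt{W(y|0)W(y|1)}$, with an integral for continuous outputs. For an erasure channel, $Z(W)$ is the erasure probability.

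**Corollary 1:** Let $\mathbf X$ be uniform on a binary linear code with parity-check matrix $\mathbf A$. Send its bits through independent BMS channels $W_1,\dots,W_m$, and let $\mathbf Y$ be the output. Then

$$H(\mathbf X\mid\mathbf Y)\le N_{\mathbf A}\big(Z(W_1),\dots,Z(W_m)\big),$$

with equality if all the $W_i$ are erasure channels.

Over larger fields, the support does not determine the signal. We call $S$ *safe* for a weight vector $\mathbf v$ if every $\mathbf s$ with support $S$ is the unique solution of $P_{0,\mathbf v}$ with $\mathbf b=\mathbf{As}$. The amplitudes may thus be chosen by an adversary who knows $S$. Put

$$w_i^+=\max(w_i,0),\qquad z_i^+=1/\cosh(w_i^+/2).$$

A real matrix is *totally unimodular* if all its minors are $0$ or $\pm1$. Incidence matrices and fundamental cycle matrices of directed graphs are examples.

**Theorem 2:** Let $\mathbf A$ be real and totally unimodular, and assume H1. With probability at least $1-N_{\mathbf A}(\mathbf z^+)$, the set $S$ is safe for $\mathbf w^+$, and every $\mathbf s$ with support $S$ is also the unique solution of

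$$\min_{\mathbf x}\ \sum_i w_i^+|x_i|\quad\text{s.t.}\quad\mathbf{Ax}=\mathbf{As}. \tag{7}$$

**Remark 1:** For any real dictionary, a support that is safe for $\mathbf w$ is safe for $\mathbf w^+$, so nothing is lost by removing the negative weights. Indeed, suppose that $\mathbf s$ has support $S$ and that $\|\mathbf s+\mathbf h\|_{0,\mathbf w^+}\le\|\mathbf s\|_{0,\mathbf w^+}$ for a null vector $\mathbf h\ne\mathbf 0$. At each $i\in S$ with $w_i<0$, change $s_i$ to a value outside $\{0,-h_i\}$. Adding $\mathbf h$ now deactivates no atom of negative weight, so $\|\mathbf s+\mathbf h\|_{0,\mathbf w}\le\|\mathbf s\|_{0,\mathbf w}$.

The removal is also necessary. Let $\mathbf D_L$ be the $(L-1)\times L$ first-difference matrix. It is totally unimodular, and its null vectors are the constant vectors. Take $p_1$ small and all other $p_i=2/3$, so that $N_{\mathbf D_L}(\mathbf z^+)=z_1$ is small. Adding a generic constant vector changes $\|\mathbf s\|_{0,\mathbf w}$ by at most $w_1-k\ln2$, where $k$ counts the inactive atoms other than the first. This is negative with probability tending to one as $L\to\infty$.

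The next theorem covers every dictionary, at the cost of denser sampling.

**Theorem 3:** Let $\mathbf A$ be any matrix over any field, assume H1, and fix a real number $Q\ge2$. Put

$$\lambda_i=\min\{1,\log_Q(1+Qz_i^+)\}.$$

Let $v_i=w_i$ if $\lambda_i<1$, and $v_i=0$ otherwise. Then

$$\Pr\{S\text{ is not safe for }\mathbf v\}\le Q^{N_{\mathbf A}(\boldsymbol\lambda)}-1. \tag{8}$$

For $Q=e$ we have $\lambda_i\le ez_i^+$. We can now answer the question of the introduction.

**Corollary 2:** Fix $\lambda\in(0,1]$ and $p\in(0,1/2)$, and let $z=2\sqrt{p(1-p)}$. Consider a sequence of dictionaries in which the atoms sampled independently with probability $\lambda$ are linearly independent with probability tending to one. Let all $p_i$ equal $p$.

1. If $z<\lambda$ and the dictionaries are binary or totally unimodular, the failure probability in Theorem 1 or Theorem 2, respectively, tends to zero.
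2. If the dictionaries are binary, their null spaces are codes with vanishing maximum likelihood block error on every fixed BMS channel with $Z(W)<\lambda$.
3. If $ez<\lambda$, then for arbitrary dictionaries $S$ is safe for unweighted ℓ₀ minimization with probability tending to one.

In particular, binary linear codes of rate $R$ that achieve the erasure capacity under block error are reliable whenever $R<1-Z(W)$. The condition of [7] is $R<1-\log_2(1+Z(W))$, which is strictly more restrictive for $0<Z(W)<1$. At rate $1/2$, the guaranteed fraction of random errors rises from about $4.5\%$ to about $6.7\%$.

**Remark 2:** Condition (3) is tight, even if arbitrary decoders are allowed. Let $p<1/2$ and $\lambda<\rho<z$. For odd $L$, let $\mathbf A$ be block diagonal with $K=\lceil\rho^{-L}\rceil$ copies of $\mathbf D_L$, over $\mathbb R$ or $\mathbb F_2$. Then $N_{\mathbf A}(\lambda,\dots,\lambda)=K\lambda^L\to0$ as $L\to\infty$.

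Call two supports equivalent if one is obtained by complementing the other on some blocks. Two equivalent supports carry signals with equal measurements: use the values $1$ and $-1$, respectively, on the complemented blocks, and equal values elsewhere. So in each class, a decoder can recover all signals on at most one support.

The most probable support in a class occupies a minority of every block. The success probability is therefore at most $(1-\beta)^K$, where

$$\beta=\Pr\{\mathrm{Bin}(L,p)>L/2\}\ge\frac{z^L}{L+1}\sqrt{\frac p{1-p}}.$$

Since $K\beta\to\infty$, the success probability tends to zero.

### B. Algorithm

For totally unimodular dictionaries, (7) is a linear program, so the guarantee of Theorem 2 is attained in polynomial time. Theorems 1 and 3 concern the exact minimizer of (1), and we do not claim an efficient method for finding it.

The uniqueness condition itself is easy to evaluate in all three cases. Each sample of $\mathrm{null}(T_{\boldsymbol\lambda})$ costs one rank computation and lies in $[0,m]$. By Hoeffding's inequality, $O(m^2\varepsilon^{-2}\ln(2/\delta))$ samples estimate (4) within $\varepsilon$ with probability at least $1-\delta$.

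## III. An Application Example

Let $G$ be a connected graph with an unknown real value $x_u$ at each node. Each oriented edge $i=(u,v)$ provides a measurement

$$y_i=x_u-x_v+s_i.$$

The edges are corrupted independently with probabilities $p_i$, and an adversary then chooses the nonzero errors $s_i$. A version with binary node labels is studied in [10].

Let $\mathbf A$ be a fundamental cycle matrix of $G$. Its null space consists of the vectors of differences, so $\mathbf{Ay}=\mathbf{As}$, and (7) becomes

$$\min_{\mathbf x}\ \sum_{i=(u,v)}w_i^+\,|y_i-x_u+x_v|. \tag{9}$$

A vector of differences is supported in $T$ exactly when the node values are constant on each component of $G-T$. Hence $\mathrm{null}(T)=c(G-T)-1$, where $c$ counts components. By Theorem 2, (9) recovers the node values up to a common shift, for all error values, except with probability at most

$$\mathbb E\,c(G-T_{\mathbf z^+})-1.$$

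On any graph, tolerance of gross errors thus follows from connectivity under random edge deletion.

As an example, let $G$ be the $d$-dimensional cube, with all $p_i=p<1/2$. The spark is $d$, so the deterministic condition covers fewer than $d/2$ errors among the $d2^{d-1}$ measurements. However, deleting edges with any fixed probability below $1/2$ leaves the cube connected with probability tending to one [11]. By Corollary 2, (9) succeeds with probability tending to one for every fixed $p<(2-\sqrt3)/4$.

This value is exact. The nodes of even parity have $2^{d-1}$ disjoint sets of incident edges. If $z>1/2$, a binomial estimate as in Remark 2 shows that, with probability tending to one, one of these nodes has at least half of its edges corrupted. The adversary can make those edges agree on a wrong value.

## IV. Conclusion

The expected nullity of a random subdictionary can take the place of the spark in weighted sparse decomposition. For binary dictionaries, and for totally unimodular dictionaries with negative weights set to zero, sampling with the Bhattacharyya parameters gives a tight condition. It remains open whether the factor $e$ in Corollary 2 can be removed for all real dictionaries.

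## Appendix

To prove Theorem 1, we deform errors into erasures while keeping every Bhattacharyya parameter fixed. Differentiating a conditional entropy along a family of channels is a standard technique [12], and the symmetry used in Step 3 goes back to Nishimori [13]. The new ingredients are the choice of the path and the use of the following lemma to determine the sign of the derivative.

For $\mathbf h\in\mathbb F_2^T$ and $\boldsymbol\sigma\in\{\pm1\}^T$, let $\boldsymbol\sigma^{\mathbf h}$ be obtained from $\boldsymbol\sigma$ by changing the signs on the support of $\mathbf h$.

**Lemma 1:** Let $\mathcal C\subseteq\mathbb F_2^T$ be a subspace, and let $O=\{\boldsymbol\sigma_0^{\mathbf h}:\mathbf h\in\mathcal C\}$ be an orbit. For $\mathbf a\in\mathbb R^T$, let $\pi$ be the distribution on $O$ proportional to $\exp(\sum_ia_i\sigma_i)$, and let $M_i=\mathbb E_\pi\sigma_i$. Then

$$\sum_{i\in T}a_i\,g(M_i)\ge0,$$

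where, with $0\ln0=0$,

$$g(M)=\frac{1+M}2\ln\frac{1+M}2-\frac{1-M}2\ln\frac{1-M}2 .$$

*Proof:* Let $r$ be odd, and let $\pi_r$ be the law of the entrywise product of $r$ independent samples from $\pi$. The product lies in $O$, because $r$ is odd and $\mathcal C$ is closed under addition. Its $i$th entry has mean $M_i^r$.

Given the last $r-1$ samples, the product is a bijective function of the first. Hence $H(\pi_r)\ge H(\pi)$. Since relative entropy is nonnegative,

$$0\le\mathbb E_{\pi_r}\ln\pi_r-\mathbb E_{\pi_r}\ln\pi\le\mathbb E_\pi\ln\pi-\mathbb E_{\pi_r}\ln\pi=\sum_ia_i(M_i-M_i^r). \tag{10}$$

On $[-1,1]$ we have

$$(1+M)\ln(1+M)=M+\sum_{j\ge2}\frac{(-M)^j}{j(j-1)}.$$

Together with $\sum_{k\ge1}\frac1{2k(2k+1)}=1-\ln2$, this gives

$$g(M)=(1-\ln2)M-\sum_{k\ge1}\frac{M^{2k+1}}{2k(2k+1)}=\sum_{k\ge1}\frac{M-M^{2k+1}}{2k(2k+1)}.$$

The coefficients in the last series are positive and summable, so the lemma follows from (10). ∎

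**Proof of Theorem 1:** The probability of a vector $\mathbf x\in\mathbb F_2^m$ is proportional to $\exp(-\|\mathbf x\|_{0,\mathbf w})$. If $\mathbf s$ is not the unique solution, some other solution is at least as probable, and so $-\log_2\Pr(\mathbf s\mid\mathbf{As})\ge1$. Taking expectations gives the first inequality in (6). We prove the second in three steps.

*Step 1: The path.* For $\tau\in[0,1]$, let $\sigma_1,\dots,\sigma_m\in\{1,-1,0\}$ be independent, with

$$\Pr\nolimits_\tau(\sigma_i=\pm1)=\frac{z_i}2e^{\pm\tau w_i/2},\qquad \Pr\nolimits_\tau(\sigma_i=0)=1-z_i\cosh\frac{\tau w_i}2. \tag{11}$$

These numbers are nonnegative by (5). Let $T$ be the support of $\boldsymbol\sigma$, and let $\mathcal C_T$ be the space of null vectors of $\mathbf A$ supported in $T$. Define

$$F_\tau(\boldsymbol\sigma)=\sum_{\mathbf h\in\mathcal C_T}\exp\Big(-\tau\sum_{i:\,h_i=1}w_i\sigma_i\Big),\qquad \Phi(\tau)=\mathbb E_\tau\ln F_\tau(\boldsymbol\sigma). \tag{12}$$

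All sums are finite and $F_\tau\ge1$, so $\Phi$ is smooth.

At $\tau=0$, the set $T$ is distributed as $T_{\mathbf z}$, and $F_0=2^{\mathrm{null}(T)}$. Thus $\Phi(0)=N_{\mathbf A}(\mathbf z)\ln2$.

At $\tau=1$, we may take $\sigma_i=(-1)^{s_i}$. Then

$$F_1=\sum_{\mathbf h:\,\mathbf{Ah}=\mathbf 0}\frac{\Pr(\mathbf s+\mathbf h)}{\Pr(\mathbf s)}=\frac1{\Pr(\mathbf s\mid\mathbf{As})},$$

so $\Phi(1)=H(\mathbf s\mid\mathbf{As})\ln2$. It remains to show that $\Phi'\le0$ on $(0,1)$.

*Step 2: The derivative.* Let $q_i=q_i(\boldsymbol\sigma)$ be the fraction of the sum $F_\tau(\boldsymbol\sigma)$ contributed by the terms with $h_i=1$. The term $\mathbf h=\mathbf 0$ ensures that $q_i<1$. Let $\boldsymbol\sigma_{(i)}$ be $\boldsymbol\sigma$ with its $i$th entry set to zero. Then

$$\partial_\tau\ln F_\tau(\boldsymbol\sigma)=-\sum_iw_i\sigma_iq_i,\qquad F_\tau(\boldsymbol\sigma_{(i)})=(1-q_i)F_\tau(\boldsymbol\sigma).$$

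For any fixed function $f$, differentiating (11) gives

$$\frac d{d\tau}\mathbb E_\tau f=\sum_i\frac{w_i}2\,\mathbb E_\tau\big[\sigma_i\big(f(\boldsymbol\sigma)-f(\boldsymbol\sigma_{(i)})\big)\big].$$

Adding the two contributions, we obtain

$$\Phi'(\tau)=-\mathbb E_\tau\sum_{i\in T}w_i\sigma_i\Big(q_i+\frac12\ln(1-q_i)\Big). \tag{13}$$

*Step 3: The sign.* Condition on $T$ and on the orbit $O$ of $\boldsymbol\sigma$ under $\mathcal C_T$. By (11), the conditional law is the distribution $\pi$ of Lemma 1, with $a_i=\tau w_i/2$.

The term indexed by $\mathbf h$ in (12) equals $\pi(\boldsymbol\sigma^{\mathbf h})/\pi(\boldsymbol\sigma)$. Therefore $q_i$ is the probability that a fresh sample from $\pi$ differs from $\boldsymbol\sigma$ at $i$, that is,

$$q_i=\frac{1-\sigma_iM_i}2\qquad(i\in T).$$

Under $\pi$, we have $\sigma_i=\pm1$ with probabilities $(1\pm M_i)/2$. Hence

$$\mathbb E_\pi[\sigma_iq_i]=0,\qquad \mathbb E_\pi[\sigma_i\ln(1-q_i)]=g(M_i).$$

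Substituting in (13) and applying Lemma 1 to each orbit gives

$$\Phi'(\tau)=-\frac1\tau\,\mathbb E_\tau\sum_{i\in T}a_i\,g(M_i)\le0.$$

∎

**Proof of Corollary 1:** A BMS channel $W_i$ is equivalent to a binary symmetric channel whose crossover probability $P_i\in[0,1/2]$ is random and known to the receiver. In this representation, $Z(W_i)=\mathbb E\,2\sqrt{P_i(1-P_i)}$ [14, Ch. 4].

Given the $P_i$, write $\mathbf Y=\mathbf X+\mathbf s$. Conditionally on $\mathbf s$, the vector $\mathbf Y$ is uniform on the coset determined by $\mathbf{As}$. Therefore

$$H(\mathbf X\mid\mathbf Y)=H(\mathbf s\mid\mathbf Y)=H(\mathbf s\mid\mathbf{As}).$$

Apply the second inequality of (6), which extends to $p_i=0$ by continuity. Then average over the independent $P_i$, using that $N_{\mathbf A}$ is affine in each argument.

For erasure channels with erased set $T$, the posterior is uniform on $2^{\mathrm{null}(T)}$ words, which gives equality. ∎

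**Proof of Theorem 2:** For a set $U$ of atoms, put

$$\ell(U)=\sum_{i\in U\cap S}w_i^+-\sum_{i\in U\setminus S}w_i^+.$$

A *circuit* is a minimal dependent set of atoms. Let $\mathcal E$ be the event that $\ell(C)<0$ for every circuit $C$.

We first bound the probability that $\mathcal E$ fails. This event does not depend on the activity of the atoms with $p_i\ge1/2$. We may therefore replace these $p_i$ by $1/2$, after which (2) and (5) give $\mathbf w^+$ and $\mathbf z^+$.

By total unimodularity, every set of columns has the same rank over $\mathbb R$ and modulo 2. The two matrices thus have the same circuits and the same function $N_{\mathbf A}$. If $\ell(C)\ge0$, then over $\mathbb F_2$ the vector $\mathbf 1_S+\mathbf 1_C$ has the same measurements as $\mathbf 1_S$ and no larger cost. Theorem 1 gives $\Pr(\mathcal E^c)\le N_{\mathbf A}(\mathbf z^+)$.

Now assume $\mathcal E$. We claim that $\ell(U)<0$ whenever $U$ is the support of a nonzero real null vector. Otherwise, take a minimal counterexample $U$. It is not a circuit, so the space $V$ of null vectors supported in $U$ has dimension at least two.

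The functionals $\mathbf h\mapsto h_i$, $i\in U$, are nonzero on $V$ and span its dual. They therefore split into $k\ge2$ classes $U_1,\dots,U_k$ of proportional functionals. A generic vector of $V$ vanishing on $U_j$ has support exactly $U\setminus U_j$. Since

$$\sum_j\ell(U\setminus U_j)=(k-1)\ell(U)\ge0,$$

one of these sets is a smaller counterexample. This proves the claim.

If $\mathbf s$ has support $S$ and $\mathbf h\neq\mathbf 0$ is a null vector with support $U$, then

$$\|\mathbf s+\mathbf h\|_{0,\mathbf w^+}-\|\mathbf s\|_{0,\mathbf w^+}\ge-\ell(U)>0. \tag{14}$$

Hence $S$ is safe.

For (7), recall that every real null vector is a sum of null vectors that are supported on circuits and agree with it in sign on their supports [15]. By Cramer's rule and total unimodularity, each of these has entries of constant magnitude on its circuit. So $|\mathbf h|=\sum_jc_j\mathbf 1_{C_j}$ with $c_j>0$, and

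$$\sum_iw_i^+\big(|s_i+h_i|-|s_i|\big)\ge-\sum_jc_j\,\ell(C_j)>0.$$

∎

The next lemma plays the role of the weight distribution bounds in [7]–[9]. It counts supports instead of vectors, which makes it independent of the field.

**Lemma 2:** Let $V$ be a subspace of $\mathbb F^m$, and let $\mathcal U$ be the family of supports of its vectors, including $\emptyset$. Let $\nu(T)$ be the dimension of the space of vectors of $V$ supported in $T$. If $Q>1$, $0\le x_i\le1-1/Q$ and $\lambda_i=\log_Q(1+Qx_i)$, then

$$\sum_{U\in\mathcal U}\prod_{i\in U}x_i\le Q^{\mathbb E\,\nu(T_{\boldsymbol\lambda})}.$$

*Proof:* Put $y=1-1/Q$. We first show by induction on $m$ that

$$\sum_{U\in\mathcal U}y^{|U|}\le Q^{\dim V}. \tag{15}$$

The case $m=0$ is trivial. If the last coordinate vanishes on $V$, drop it. Otherwise, the supports avoiding $m$ come from a subspace of dimension $\dim V-1$. The supports containing $m$ become, after $m$ is removed, distinct supports in a projection of $V$. The sum is therefore at most $Q^{\dim V-1}+yQ^{\dim V}=Q^{\dim V}$.

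Let $\theta_i=x_i/y$. Applying (15) to the vectors supported in $T_{\boldsymbol\theta}$ gives

$$\sum_{U\in\mathcal U}\prod_{i\in U}x_i=\mathbb E\sum_{U\in\mathcal U,\ U\subseteq T_{\boldsymbol\theta}}y^{|U|}\le\mathbb E\,Q^{\nu(T_{\boldsymbol\theta})}.$$

It remains to show that $\mathbb E\,Q^{f(T_{\boldsymbol\theta})}\le Q^{\mathbb E f(T_{\boldsymbol\lambda})}$ for every set function $f$ whose increments lie in $[0,1]$, as those of $\nu$ do. Condition on the last coordinate and apply induction to the others. The claim reduces to

$$1-\theta_m+\theta_mQ^\delta\le Q^{\lambda_m\delta},$$

where $\delta\in[0,1]$ is the mean increment of $f$ in the last coordinate. Equality holds at $\delta=0$ and $\delta=1$, and the logarithm of the left side is convex in $\delta$. This proves the inequality. ∎

**Proof of Theorem 3:** Let $J=\{i:\lambda_i=1\}$. If the atoms in $J$ are dependent, then $N_{\mathbf A}(\boldsymbol\lambda)\ge1$ and (8) is trivial.

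Otherwise, deleting the coordinates in $J$ is injective on the null space. Let $V$ be the image, so that $\nu(T)=\mathrm{null}(T\cup J)$. For $i\notin J$ we have $w_i>0$ and $z_i<1-1/Q$.

By the first inequality in (14), with $\mathbf v$ in place of $\mathbf w^+$, the set $S$ can be unsafe only if some nonempty $U\in\mathcal U$ satisfies

$$\sum_{i\in U\cap S}w_i\ge\sum_{i\in U\setminus S}w_i.$$

For fixed $U$, Markov's inequality bounds the probability of this event by

$$\prod_{i\in U}\big(p_ie^{w_i/2}+(1-p_i)e^{-w_i/2}\big)=\prod_{i\in U}z_i.$$

Summing over the nonempty $U$ and applying Lemma 2 gives (8). ∎

The last lemma uses the sequential coupling of Marton [16].

**Lemma 3:** For every dictionary, every $\boldsymbol\lambda\in[0,1]^m$ and every $\eta\in(0,1]$,

$$N_{\mathbf A}\big((1-\eta)\boldsymbol\lambda\big)\le\frac1{2\eta}\ln\frac1{\Pr\{\mathrm{null}(T_{\boldsymbol\lambda})=0\}}.$$

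*Proof:* Let $\alpha$ be the probability on the right, which we may assume to be positive. Let $T'$ have the law of $T_{\boldsymbol\lambda}$ conditioned on having nullity zero. Let $u_i$ be the conditional probability that $i\in T'$, given the earlier coordinates of $T'$.

Generate $T'$ and $T=T_{(1-\eta)\boldsymbol\lambda}$ from the same independent uniform variables $\xi_i\in[0,1]$. Put $i$ in $T'$ if $\xi_i<u_i$, and in $T$ if $\xi_i<(1-\eta)\lambda_i$. Since the atoms of $T'$ are linearly independent,

$$\mathbb E\,\mathrm{null}(T)\le\mathbb E|T\setminus T'|=\sum_i\mathbb E\big((1-\eta)\lambda_i-u_i\big)_+ .$$

Let $d(u\|\lambda)$ be the binary relative entropy in nats. For $u<\lambda$ it is at least $(\lambda-u)^2/(2\lambda)$, so

$$(\lambda-u)-\eta\lambda\le\frac{(\lambda-u)^2}{4\eta\lambda}\le\frac{d(u\|\lambda)}{2\eta}.$$

For $u\ge\lambda$ the positive part above is zero. Finally, the chain rule gives $\sum_i\mathbb E\,d(u_i\|\lambda_i)=\ln(1/\alpha)$. ∎

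**Proof of Corollary 2:** By Lemma 3, $N_{\mathbf A}(\lambda',\dots,\lambda')\to0$ for every fixed $\lambda'<\lambda$. Part 1 follows from Theorems 1 and 2. Part 2 follows from Corollary 1, since the block error probability is at most $H(\mathbf X\mid\mathbf Y)$ by the argument for the first inequality in (6). For Part 3, apply Theorem 3 with $Q=e$. Here $\ln(1+ez)\le ez<\lambda\le1$, so all the weights $v_i$ are equal and positive. ∎

## References

[1] G. Delfi, S. Aziznejad, S. Amani, M. Babaie-Zadeh, and C. Jutten, "A generalization of weighted sparse decomposition to negative weights," in *Proc. EUSIPCO*, 2017.

[2] M. Babaie-Zadeh, B. Mehrdad, and G. B. Giannakis, "Weighted sparse signal decomposition," in *Proc. ICASSP*, 2012, pp. 3425–3428.

[3] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via ℓ¹ minimization," *Proc. Nat. Acad. Sci.*, vol. 100, no. 5, pp. 2197–2202, 2003.

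[4] E. J. Candès and J. Romberg, "Quantitative robust uncertainty principles and optimally sparse decompositions," *Found. Comput. Math.*, vol. 6, 2006.

[5] A. Khandekar and R. J. McEliece, "A lower bound on the iterative decoding threshold of irregular LDPC code ensembles," in *Proc. Conf. Information Sciences and Systems*, 2002.

[6] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[7] J. Hązła, A. Samorodnitsky, and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," in *Proc. STOC*, 2021.

[8] A. Samorodnitsky, "An upper bound on $\ell_q$ norms of noisy functions," *IEEE Trans. Inf. Theory*, vol. 66, no. 2, 2020.

[9] D. Kougang-Yombi and J. Hązła, "Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance," arXiv:2604.02994, 2026.

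[10] E. Abbe, A. S. Bandeira, A. Bracher, and A. Singer, "Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery," *IEEE Trans. Netw. Sci. Eng.*, vol. 1, no. 1, 2014.

[11] P. Erdős and J. Spencer, "Evolution of the $n$-cube," *Comput. Math. Appl.*, vol. 5, pp. 33–39, 1979.

[12] C. Méasson, A. Montanari, T. J. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, 2009.

[13] H. Nishimori, "Internal energy, specific heat and correlation function of the bond-random Ising model," *Prog. Theor. Phys.*, vol. 66, no. 4, 1981.

[14] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[15] R. T. Rockafellar, "The elementary vectors of a subspace of $\mathbb R^N$," in *Combinatorial Mathematics and Its Applications*. University of North Carolina Press, 1969, pp. 104–127.

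[16] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.
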